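# WITHIN-PROMPT COMPARISONS CAN FIX THE REWARD ACROSS PROMPTS: IDENTIFIABILITY AND THE PRICE OF WIDTH FOR ONE-HIDDEN-LAYER RELU HEADS

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference data compares responses to the same prompt, yet reward filtering and pooled best-of-N compare scores across prompts. The Bradley–Terry likelihood ignores every function of the prompt, so such scores are often attributed to the regulariser. We show when they can be learned, and at what cost, if the true reward is a one-hidden-layer ReLU head on a $d$-dimensional embedding.

Suppose that each prompt's embeddings fill a translate of a common subspace and that no hidden unit depends on the prompt alone. Then the reward is identified up to the affine functions that a linear head already misses, and global minimisers of the loss with slowly vanishing weight decay recover it. Suppose instead that embeddings are Gaussian within each prompt, and that each of $m$ hidden units is on and off with probabilities bounded below in every prompt. Then the ratio of pooled to within-prompt squared error is at most $O(m)$ times its value for linear heads, in any dimension and for arbitrary weights.

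The factor $m$ is necessary. Take norm-bounded heads of this kind, with $d$ large and $d\le m\le d^{O(1)}$. On a design whose comparison Laplacian is a multiple of the identity, the minimax pooled risk from $n$ within-prompt comparisons is $\min\{1,m^2d/n\}$, while cross-prompt comparisons achieve $md/n$, both up to factors $n^{o(1)}$. At unbounded width, a fixed small risk $\varepsilon$ on that design takes $d^{\Theta(\log(1/\varepsilon)/\log\log(1/\varepsilon))}$ within-prompt comparisons as $d\to\infty$. With two hidden layers the error ratio can be infinite.

## 1 Introduction

A reward model is trained to order responses to one prompt and is then often asked to order responses to different prompts. Anonymous (2027) audits six preference datasets and finds no cross-prompt comparison in any of them. That paper shows that, for a fixed feature map, the unlearnable directions form the null space of a comparison Laplacian $L_\phi$, and that moving along them changes pooled decisions. It leaves open where a trained model lands among the rewards that fit equally well, and whether two models that agree within prompts also agree across them. We answer both questions for a head that learns one layer of features, under explicit assumptions on the embeddings.

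**Finding** If the reward is such a head and its hidden units respond to the response, within-prompt comparisons determine its prompt offsets, apart from the affine functions already invisible to $L_\phi$. The hidden layer adds no unlearnable direction. It does worsen the conditioning, and for Gaussian responses and units that switch in every prompt, the worst-case loss is proportional to the width.

**Table 1:** Worst-case ratio of pooled to within-prompt squared error. Section 3 defines the terms. The parameters $R$ and $s$ are held fixed.

| Head | Design | Ratio |
|---|---|---|
| Linear | any | $\kappa_\phi$, by definition |
| One hidden layer, $m$ switching units | Gaussian | $O(\kappa_\phi m)$; order $m$ is attained |
| One hidden layer, $m$ switching units | $s$-smoothed | at most $\kappa_\phi m^{1+s^2+o(1)}$ |
| Two hidden layers, switching units | Gaussian | can be infinite |
| Any depth, no biases | Gaussian, $\mu_x\in\operatorname{range}S_x$ | at most $1+2d+\sup_x\lVert S_x^+\mu_x\rVert^2$ |

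**Why the head matters** A ReLU unit that switches inside a prompt contributes both a level and a kink, with the same coefficient. Comparisons see the kink, and the kink determines the level. The difficulty is that many units can nearly cancel each other's kinks while their levels add. We control this by rotating all units onto a single axis and symmetrising. This preserves the mean, and a rank argument shows that it multiplies the variance by at most $m$. What remains is a one-dimensional problem.

**Contributions**

1. **Identifiability, and what weight decay selects** (Theorem 1). With full support along a common subspace, weight decay converges to the true head with its prompt-only units deleted.
2. **A dimension-free transfer inequality** (Theorem 2). For switching units and Gaussian or smoothed responses, agreement within prompts forces agreement across prompts.
3. **The minimax price of omitting cross-prompt comparisons** (Theorems 3–5). For bounded switching heads with $d\le m\le d^{O(1)}$, the rate can worsen from $md/n$ to $m^2d/n$ even when $L_\phi$ is perfectly conditioned. At unbounded width the sample size is not polynomial in $d$ and $1/\varepsilon$.
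4. **The boundary of the result** (Proposition 6). Neither the switching assumption nor the restriction to one hidden layer can simply be dropped.

## 2 Related work

**The prompt-level gauge** Invariance of the likelihood to functions of the prompt is standard (Rafailov et al., 2023). Eisenstein et al. (2024) fix the gauge with a centring penalty, and Modrzejewski & Radzikowski (2026) study its effect on selection across prompts. The null-space theorem of Anonymous (2027) is correct for a fixed feature map. Our results show that it does not make all prompt-level variation unlearnable.

**Rates for reward learning** Zhu et al. (2023) treat linear rewards. Sun et al. (2024) give convergence rates for neural Bradley–Terry models on embeddings and advocate cross-prompt annotation. Higuchi et al. (2026) analyse feature learning for single-index rewards. We know of no earlier minimax rate for the prompt offsets of a network learned from within-prompt comparisons.

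**Shallow networks** The equivalence between weight decay and a total-variation penalty is in Neyshabur et al. (2015) and Bach (2017). Ongie et al. (2020) show that a function on all of $\mathbb R^d$ determines the even part of its representing measure. Theorem 1 is related, but the function is seen only on slices, with an unknown constant on each. Hermite tensor expansions of shallow networks are standard (Ge et al., 2018), and comparing the trace and rank of tensor powers goes back to Welch (1974). Lemma 7 combines these two tools.

**Lower bounds** We use the second-moment method for mixtures (Ingster & Suslina, 2003). Ridge functions with vanishing low Hermite coefficients appear in statistical-query lower bounds (Diakonikolas et al., 2020), whereas our bound is information-theoretic. The closest analogue of our $m^2$ is the quadratic dependence on sparsity when estimating the sum of a sparse vector (Collier et al., 2017).

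## 3 Setup: two errors and one head

**Data and model** A prompt $x$ is drawn at random. Two responses to it have conditionally i.i.d. embeddings $z,z'\in\mathbb R^d$, with $\mathbb E\|z\|^2<\infty$. Write $\mathbb E_x$ and $\operatorname{Var}_x$ for moments given $x$, and put $\mu_x=\mathbb E_xz$ and $\Delta_f=f(z)-f(z')$. Under Bradley–Terry with true reward $r^\star$, the label $Y\in\{\pm1\}$ has conditional mean $\tanh(\Delta_{r^\star}/2)$. We observe $n$ independent copies of $(x,z,z',Y)$. The *design* is the law of $(x,z)$.

**The Laplacian and its gauge** The population comparison Laplacian and the affine functions it misses are
$$L_\phi=\mathbb E(z-z')(z-z')^\top,\qquad \mathcal G=\{z\mapsto c+\langle v,z\rangle: c\in\mathbb R,\ v\in\operatorname{null}(L_\phi)\}.$$
We assume $L_\phi\ne0$. Members of $\mathcal G$ are constant within prompts. When $L_\phi$ has full rank, $\mathcal G$ consists of the constants.

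**Two errors** The *within-prompt* and *pooled* errors of a reward difference $f$ are
$$\mathcal W(f)=\mathbb E\operatorname{Var}_xf=\tfrac12\mathbb E\Delta_f^2,\qquad \mathcal P(f)=\inf_{g\in\mathcal G}\mathbb E(f-g)^2 .$$
Both are squared seminorms, and
$$\mathcal P(f)=\mathcal W(f)+\inf_{g\in\mathcal G}\mathbb E(\mathbb E_xf-g)^2. \tag{1}$$
The last term is the error in the prompt offsets. Let $\kappa_\phi\ge1$ be the smallest constant with $\mathcal P(\ell)\le\kappa_\phi\mathcal W(\ell)$ for all affine $\ell$. It is finite and depends only on second moments:
$$\kappa_\phi\le1+2\big\|(L_\phi^{+})^{1/2}\operatorname{Cov}(\mu_x)(L_\phi^{+})^{1/2}\big\|.$$

**Designs** A design is *$s$-smoothed* if
$$z=\mu_x+S_x(\xi+\zeta),$$
where, given $x$, the vectors $\xi\sim N(0,I_d)$ and $\zeta$ are independent and $\mathbb E_xe^{\langle v,\zeta\rangle}\le e^{s^2\|v\|^2/2}$ for all $v$. It is *Gaussian* if $s=0$. The matrices $S_x$ may be singular, so different prompts may have disjoint supports.

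**Heads** A head of width $m$ is
$$f(z)=\sum_{j=1}^mc_j[\langle w_j,z\rangle+b_j]_+ .$$
A unit is *prompt-only* if $w_j\in\operatorname{null}(L_\phi)$. In a smoothed design it is *$R$-switching* if
$$|\langle w_j,\mu_x\rangle+b_j|\le R\,\|S_x^\top w_j\|\quad\text{for almost every }x .$$
In a Gaussian design, this places the unit's kink within $R$ standard deviations of each prompt's mean. The condition does not involve labels.

Let $\mathcal F_m(R,B)$ be the heads with at most $m$ units, all $R$-switching, that satisfy $\sum_j|c_j|\|S_x^\top w_j\|\le B$ for almost every $x$. Put $\mathcal F_\infty=\bigcup_m\mathcal F_m$.

## 4 What within-prompt comparisons decide

All proofs are in Appendix A.

### 4.1 Which offsets are learnable

We allow infinite width here. For a finite signed measure $\nu$ on the unit sphere of $\mathbb R^{d+1}$, put $f_\nu(z)=\int[\langle w,z\rangle+b]_+\,d\nu(w,b)$. Let $\|\nu\|$ be its total variation, and let $\nu^\circ$ be $\nu$ with the prompt-only units removed.

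**Theorem 1 (Identifiability and weight decay).** *Suppose that, for almost every $x$, the support of $z$ given $x$ is all of $\mu_x+\operatorname{range}(L_\phi)$.*

*(a) $\mathcal W(f_\nu)=0$ if and only if $\mathcal P(f_{\nu^\circ})=0$.*

*(b) Let $r^\star=f_{\nu_\star}$, and let $\hat\nu_n$ minimise*
$$\frac1n\sum_{i=1}^n\log\big(1+e^{-Y_i(f_\nu(z_i)-f_\nu(z_i'))}\big)+\lambda_n\|\nu\|, \tag{2}$$
*where $\lambda_n\to0$ and $\lambda_n\sqrt n\to\infty$. Then $\mathcal P(f_{\hat\nu_n}-f_{\nu_\star^\circ})\to0$ in probability.*

In words: beyond $\mathcal G$, the data loses exactly the prompt-only units. If the true reward has none, as holds for Lebesgue-almost every finite head, the regulariser selects the true offsets.

Eq. 2 is the usual training objective. Any global minimiser over heads of width at least $n+1$, with penalty $\frac{\lambda_n}2\sum_j(c_j^2+\|w_j\|^2+b_j^2)$, yields a minimiser of it.

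### 4.2 How agreement transfers across prompts

Let $G\sim N(0,1)$ and
$$K_R=\frac{\mathbb E[G^2\mid G>R]}{\mathbb P(|G|>R)\operatorname{Var}(G\mid G>R)} .$$
Standard Gaussian tail estimates give $1\le K_R\le C(1+R)^5e^{R^2/2}$.

**Theorem 2 (Transfer inequality).** *On an $s$-smoothed design, every head $f$ with $m$ units, all $R$-switching, satisfies*
$$\mathcal P(f)\le(1+\kappa_\phi\Gamma_m)\,\mathcal W(f). \tag{3}$$
*For a Gaussian design $\Gamma_m=K_Rm$. For $s>0$, $\Gamma_m=14(1+s^2)K_{R'}m$ with $R'=R+s\sqrt{2\log4m}$.*

In words: two switching heads that nearly agree within prompts nearly agree across them, modulo $\mathcal G$. To see this, apply Eq. 3 to their difference. The weights may be arbitrarily large and the units arbitrarily close to each other.

### 4.3 How fast the error falls

Let $\hat r$ minimise $\sum_i(Y_i-\tanh(\Delta_{f,i}/2))^2/n$ over $\mathcal F_m(R,B)$, to within $1/n$. Here $\Delta_{f,i}=f(z_i)-f(z_i')$. We write $\Lambda_n$ for a factor $\exp(C\sqrt{\log n})=n^{o(1)}$, where $C$ depends only on $R,B,s$ and may change between occurrences.

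**Theorem 3 (Upper bounds).** *On an $s$-smoothed design, let $r^\star\in\mathcal F_m(R,B)$ and $n\ge2$, and put $e_n=\Lambda_n\,md\log(2md)/n$. Then*
$$\mathbb E\,\mathcal W(\hat r-r^\star)\le e_n,\qquad \mathbb E\,\mathcal P(\hat r-r^\star)\le(1+\kappa_\phi\Gamma_{2m})\,e_n .$$
*If the two responses in each comparison come instead from independently drawn prompts, then $\mathbb E\,\mathcal P(\hat r-r^\star)\le e_n$.*

In words: for Gaussian responses and bounded $\kappa_\phi$, roughly $m^2d$ within-prompt comparisons put all prompts on one scale. Cross-prompt comparisons do so with roughly $md$.

### 4.4 A wider reward costs more: minimax lower bounds

Let $\mathcal D_d$ be the Gaussian design with $S_x=I_d$ in which $\mu_x=0$ with probability $1/2$, and $\mu_x=\sqrt d\,e_i$ with probability $1/(2d)$ for each coordinate vector $e_i$. Then $L_\phi=2I_d$ and $\kappa_\phi\le3/2$. Define
$$\mathfrak R(m,n)=\inf_{\hat r}\ \sup_{r^\star\in\mathcal F_m(2,1)}\mathbb E\,\mathcal P(\hat r-r^\star).$$
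The infimum is over all estimators that know $\mathcal D_d$ and see $n$ within-prompt comparisons.

**Theorem 4 (The price of width).** *For every integer $J\ge1$ there are $c_J>0$ and $d_J$ such that, whenever $d\ge d_J$, $48J+9\le m\le d^J$ and $n\ge1$,*
$$\mathfrak R(m,n)\ge c_J\min\Big\{\frac{m^2d}{n},\ \frac{m}{n^{1/3}},\ 1\Big\}.$$
*The middle term is redundant if $m\ge d$ or $n\ge(md)^{3/2}$. In those cases $\mathfrak R(m,n)$ equals $\min\{1,m^2d/n\}$ up to a factor $n^{o(1)}$ and constants depending on $J$.*

In words: no estimator avoids the extra factor $m$, even though $L_\phi$ has no null space and has condition number one. The hard reward consists of order $m$ features, each too weak to detect, whose offsets all have the same sign.

**Theorem 5 (Unbounded width).** *On $\mathcal D_d$ with $n\ge d\ge2$, some estimator has $\mathbb E\,\mathcal W(\hat r-r^\star)\le\Lambda_n\sqrt{d/n}$ for all $r^\star\in\mathcal F_\infty(2,1)$. Let $n(\varepsilon,d)$ be the least $n$ with $\mathfrak R(\infty,n)\le\varepsilon$, and put $\omega=\log(1/\varepsilon)/\log\log(1/\varepsilon)$. There are absolute constants $c,C,\varepsilon_0>0$ such that, for $\varepsilon<\varepsilon_0$ and $d\ge d_0(\varepsilon)$,*
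$$d^{c\omega}\le n(\varepsilon,d)\le d^{C\omega}.$$

In words: a norm bound makes width irrelevant within prompts. Across prompts, the exponent of $d$ grows without limit as the target error shrinks.

### 4.5 Where the transfer stops

**Proposition 6.**

*(a) For $R\ge3$ and even $m$, there are a Gaussian design with $\kappa_\phi=1$ and a head with $m$ units, all $R$-switching, for which $\mathcal P(f)\ge\frac m5e^{(R-2)^2/2}\mathcal W(f)>0$.*

*(b) On that design, some ReLU network with two hidden layers and nine units has $\mathcal W(f)=0<\mathcal P(f)$, although every unit is both on and off with positive probability in every prompt.*

*(c) On a Gaussian design with $\mu_x\in\operatorname{range}S_x$ for all $x$, every ReLU network without biases, of any depth and width, has $\mathcal P(f)\le(1+2d+\sup_x\|S_x^+\mu_x\|^2)\mathcal W(f)$.*

In words: the exponential dependence on $R$ is real, and a second layer can rebuild a prompt-only unit exactly. Removing the biases restores a transfer at any depth, provided that responses vary along the prompt mean.

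## 5 Discussion

**What the results say about practice** A dataset with no cross-prompt comparison can still support pooled decisions. Whether it does depends on the head as well as on $L_\phi$. For one hidden layer, the two further quantities are the width and how reliably each unit switches within each prompt, and both can be measured on a fitted head without labels. Theorems 3 and 4 also show that, in the worst case, one cross-prompt comparison is worth about $m$ within-prompt ones.

**Limitations and scope** The conclusions about the true reward assume that it lies in the stated class. Within-prompt data cannot test for a prompt-only term, so this is a modelling assumption. The rates need Gaussian or smoothed responses and units that switch in every prompt. Theorem 1 needs neither, but gives no rate. The estimators are global minimisers, and we make no claim about computing them. The lower bounds use one family of designs, and a gap remains when $m<d$ and $n<(md)^{3/2}$. We report no experiments, and the results do not cover fine-tuning a whole transformer.

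## A Proofs

Throughout, $\varphi$ is the standard normal density and $h_l=\mathrm{He}_l/\sqrt{l!}$ are the orthonormal Hermite polynomials. For unit vectors $u,v$ and $\xi\sim N(0,I_d)$,
$$\mathbb E\,h_l(\langle u,\xi\rangle)h_{l'}(\langle v,\xi\rangle)=\mathbf 1_{l=l'}\langle u,v\rangle^l. \tag{4}$$

### A.1 Proof of Theorem 1

*(a)* Put $U=\operatorname{range}(L_\phi)$. Prompt-only units are constant on each slice $\mu_x+U$, so we may assume $\nu=\nu^\circ$. One implication follows from Eq. 1.

For the other, let $\mathcal W(f_\nu)=0$. By continuity and the support assumption, $f_\nu$ is constant on almost every slice. Write $2f_\nu=\ell+A$, where
$$\ell(z)=\int(\langle w,z\rangle+b)\,d\nu,\qquad A(z)=\int|\langle w,z\rangle+b|\,d\nu .$$
Then $A$ is affine on such a slice. By Fubini's theorem there is $v\in U$ with $\langle w,v\rangle\ne0$ for $|\nu|$-almost every unit. Since $|a+t|+|a-t|=2|t|+2[|a|-|t|]_+$, for $z$ in the slice and $T>0$,
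$$A(z)=\frac{A(z+Tv)+A(z-Tv)}2=T\!\int|\langle w,v\rangle|\,d\nu+\int\big[|\langle w,z\rangle+b|-T|\langle w,v\rangle|\big]_+d\nu .$$
As $T\to\infty$, the last integral tends to zero by dominated convergence. The coefficient of $T$ must therefore vanish, and $A(z)=0$. Thus $f_\nu=\ell/2$ almost surely. This affine function is constant along $U$, so it lies in $\mathcal G$.

*(b)* Let $\mathcal L_n$ be the loss in Eq. 2 and $\mathcal L$ its expectation. The minimisers of $\mathcal L$ form the set $\mathcal M=\{\nu:\mathcal W(f_\nu-r^\star)=0\}$.

Balls of measures are weak-$*$ compact and metrisable. On a ball, weak-$*$ convergence gives pointwise convergence of $f_\nu$, dominated by a multiple of $1+\|z\|$, and hence convergence in $L^2$. So $\mathcal L$, $\mathcal W$ and $\mathcal P$ are continuous on balls, and $\mathcal M$ has an element $\nu_0$ of least norm $V$.

Put $\Xi_n=\sup_{\|\nu\|\le V+1}|\mathcal L_n-\mathcal L|$. Symmetrise, and apply the contraction inequality to the loss and then to the ReLU. With independent random signs $\epsilon_i$, this gives
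$$\mathbb E\,\Xi_n\le C(V+1)\,\mathbb E\Big\|\frac1n\sum_i\epsilon_i(z_i,1)\Big\|=O(n^{-1/2}).$$
Hence $\Xi_n/\lambda_n\to0$ in probability.

Any $\nu$ in this ball whose objective is at most that of $\nu_0$ satisfies
$$\mathcal L(\nu)-\mathcal L(\nu_0)+\lambda_n(\|\nu\|-V)\le2\Xi_n. \tag{5}$$
If $\|\hat\nu_n\|>V+1$, convexity gives such a $\nu$ of norm $V+1$ on the segment from $\nu_0$ to $\hat\nu_n$. This forces $\lambda_n\le2\Xi_n$, an event of vanishing probability. Otherwise Eq. 5 applies to $\hat\nu_n$. Therefore $\|\hat\nu_n\|\le V+o_P(1)$ and $\mathcal L(\hat\nu_n)\to\mathcal L(\nu_0)$ in probability.

Every subsequence has a further subsequence along which both statements hold almost surely. Along it, any weak-$*$ limit point $\nu_\infty$ lies in $\mathcal M$ and has norm $V$. Since $\nu_\infty^\circ$ also lies in $\mathcal M$, minimality gives $\nu_\infty=\nu_\infty^\circ$. Part (a), applied to $\nu_\infty-\nu_\star$, gives $\mathcal P(f_{\nu_\infty}-f_{\nu_\star^\circ})=0$. Continuity of $\mathcal P$ finishes the proof. □

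### A.2 Proof of Theorem 2

**Lemma 7 (Collapse to one dimension).** *Let $\xi\sim N(0,I_d)$, $m\ge1$ and*
$$f=\alpha+\langle\beta,\xi\rangle+\sum_{j=1}^mc_j|\langle u_j,\xi\rangle-t_j|,\qquad\|u_j\|=1,\quad|t_j|\le R .$$

*(a) $(\mathbb Ef-\alpha)^2+\|\beta\|^2\le K_R\,m\operatorname{Var}f$.*

*(b) For every integer $D\ge\max\{1,4R^2\}$,*
$$|\mathbb Ef-\alpha|+\|\beta\|\le(C_R/D)^D\sum_j|c_j|+C_{R,D}\,d^{D/2}\sqrt{\operatorname{Var}f}.$$

*Proof.* Expand $g_j(t)=c_j|t-t_j|=\sum_l\hat g_j(l)h_l(t)$. Put $T_1=\beta+\sum_j\hat g_j(1)u_j$, and $T_l=\sum_j\hat g_j(l)u_j^{\otimes l}$ for $l\ge2$. By Eq. 4, $\operatorname{Var}f=\sum_{l\ge1}\|T_l\|^2$.

Fix a unit vector $e$ with $\langle\beta,e\rangle=\|\beta\|$. For $l\ge1$, view $T_{2l}$ as a symmetric $d^l\times d^l$ matrix. It has rank at most $m$ and trace $\sum_j\hat g_j(2l)$. Contracting one index of $T_{2l+1}$ with $e$ gives a matrix of rank at most $m$, Frobenius norm at most $\|T_{2l+1}\|$ and trace $\sum_j\hat g_j(2l+1)\langle u_j,e\rangle$. Since $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$,
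$$\begin{aligned}\Big(\sum_j\hat g_j(2l)\Big)^2&\le\min(m,d^l)\|T_{2l}\|^2,\\ \Big(\sum_j\hat g_j(2l+1)\langle u_j,e\rangle\Big)^2&\le\min(m,d^l)\|T_{2l+1}\|^2.\end{aligned} \tag{6}$$

*(a)* Define an even and an odd function of one variable:
$$F_0(t)=\sum_j\frac{g_j(t)+g_j(-t)}2,\qquad F_1(t)=\|\beta\|t+\sum_j\langle u_j,e\rangle\frac{g_j(t)-g_j(-t)}2 .$$
The mean of $F_0(G)$ is $M=\mathbb Ef-\alpha$. The first Hermite coefficient of $F_1$ is $\langle T_1,e\rangle$. The remaining nonzero coefficients of $F_0$ and $F_1$ are the sums in Eq. 6. Hence
$$\operatorname{Var}F_0(G)+\mathbb EF_1(G)^2\le m\operatorname{Var}f .$$

For $t>R$, we have $F_0(t)=\gamma t$ and $F_1(t)=\|\beta\|t+\gamma'$ for some constants $\gamma,\gamma'$. Let $X$ be $G$ conditioned on $G>R$, and put $\pi_R=\mathbb P(|G|>R)$. By symmetry, and by minimising over $\gamma$ and $\gamma'$,
$$\operatorname{Var}F_0(G)\ge\pi_R\,\mathbb E(\gamma X-M)^2\ge\pi_RM^2\frac{\operatorname{Var}X}{\mathbb EX^2},\qquad \mathbb EF_1(G)^2\ge\pi_R\|\beta\|^2\operatorname{Var}X .$$
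Since $\mathbb EX^2\ge1$, adding these proves (a).

*(b)* Let $\psi(t)=\mathbb E|G-t|$. Gaussian integration by parts gives $\hat g_j(1)=-c_j\psi'(t_j)$ and, for $l\ge2$,
$$\hat g_j(l)=2c_j\varphi(t_j)\mathrm{He}_{l-2}(t_j)/\sqrt{l!}. \tag{7}$$
Also
$$M=\sum_jc_j\psi(t_j),\qquad\|\beta\|=\langle T_1,e\rangle+\sum_jc_j\langle u_j,e\rangle\psi'(t_j).$$

Because $\psi''=2\varphi$, the even function $\psi/\varphi$ and the odd function $\psi'/\varphi$ extend to entire functions bounded by $Ce^{2|t|^2}$. By Cauchy's estimate on the circle of radius $\sqrt D$, their Taylor polynomials of degree below $2D$ have error at most $(C_R/D)^D$ on $[-R,R]$.

These polynomials are linear combinations of $\mathrm{He}_{2l-2}$ and of $\mathrm{He}_{2l-1}$ respectively, with $1\le l\le D$. Substitute them into the two sums. The Taylor errors give the first term of (b), and Eqs. 6 and 7 give the second. □

*Proof of Theorem 2.* Using $[t]_+=(t+|t|)/2$, write $f$ as an affine function $\ell$ plus a sum of $m$ absolute values. Put $M_x=\mathbb E_xf-\ell(\mu_x)$. By Eq. 1 and the definition of $\kappa_\phi$, the offset error of $\ell$ is at most $(\kappa_\phi-1)\mathcal W(\ell)$. The triangle and Cauchy–Schwarz inequalities give
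$$\mathcal P(f)-\mathcal W(f)\le\Big(\sqrt{\mathbb EM_x^2}+\sqrt{(\kappa_\phi-1)\mathcal W(\ell)}\Big)^2\le\kappa_\phi\,\mathbb E\big[M_x^2+\operatorname{Var}_x\ell\big]. \tag{8}$$
It remains to show $M_x^2+\operatorname{Var}_x\ell\le\Gamma_mV$ for a fixed prompt, where $V=\operatorname{Var}_xf$.

A switching unit with $S_x^\top w_j=0$ has zero pre-activation in this prompt. Normalising the other units gives
$$f=\alpha+\langle\beta,\xi+\zeta\rangle+\sum_jc_j'|\langle u_j,\xi+\zeta\rangle-t_j|,$$
with $\alpha=\ell(\mu_x)$, $\beta=S_x^\top\nabla\ell$, $\|u_j\|=1$ and $|t_j|\le R$. For $s=0$ the claim is Lemma 7(a).

For $s>0$, let $E$ be the event that $|\langle u_j,\zeta\rangle|\le R'-R$ for all $j$. A union bound gives $\mathbb P_x(E)\ge1/2$. Put $Z=\mathbb E_x[f\mid\zeta]-\alpha-\langle\beta,\zeta\rangle$. Apply Lemma 7(a) conditionally on $\zeta$ and integrate over $E$:
$$\mathbb E_x[Z^2\mathbf 1_E]+\tfrac12\|\beta\|^2\le K_{R'}mV .$$
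Now $M_x=(\mathbb E_xf-\mathbb E_x[f\mid\zeta])+Z+\langle\beta,\zeta\rangle$. Squaring and integrating over $E$ gives
$$M_x^2\le6\big(V+K_{R'}mV+s^2\|\beta\|^2\big).$$
Finally $\operatorname{Var}_x\ell\le(1+s^2)\|\beta\|^2$. Together these yield $M_x^2+\operatorname{Var}_x\ell\le14(1+s^2)K_{R'}mV$. □

### A.3 Proof of Theorem 3

We use two published results.

- For labels in $[-1,1]$ and a $[-1,1]$-valued class of pseudo-dimension $v\ge1$, least squares has expected squared $L^2$ error at most $Cv\log n/n$ plus twice the squared approximation error (Györfi et al., 2002, Theorem 11.5). An optimisation error of $1/n$ adds at most $2/n$.
- ReLU networks of bounded depth with $W$ parameters have pseudo-dimension $O(W\log W)$ (Bartlett et al., 2019).

The function $\Delta_f$ is a one-hidden-layer network in $(z,z')$ with $O(md)$ parameters. So the class $\{\tanh(\Delta_f/2):f\in\mathcal F_m\}$ has $v=O(md\log(2md))$.

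For $f\in\mathcal F_\infty(R,B)$, in each prompt,
$$|f(z)|\le\sum_j|c_j|\|S_x^\top w_j\|\big(R+|\langle u_j,\xi+\zeta\rangle|\big).$$
By Minkowski's inequality $\|f\|_{L^p}\le C\sqrt p$ for $p\ge1$, with $C=C(R,B,s)$. Thus $\Delta_f$ is uniformly sub-Gaussian under either sampling scheme.

Take $T=C'\sqrt{\log n}$ with $C'$ large. For $f,g\in\mathcal F_\infty$, the event $\max(|\Delta_f|,|\Delta_g|)>T$ contributes $O(1/n)$ to $\mathbb E\Delta_{f-g}^2$. Off this event,
$$|\Delta_{f-g}|\le2e^T|\tanh(\Delta_f/2)-\tanh(\Delta_g/2)|.$$
Consequently, for every $r^\star\in\mathcal F_\infty(R,B)$,
$$\mathbb E\|\Delta_{\hat r-r^\star}\|_{L^2}^2\le\Lambda_n\Big(\frac{md\log(2md)}n+\inf_{f\in\mathcal F_m}\|\Delta_{f-r^\star}\|_{L^2}^2\Big). \tag{9}$$
The infimum vanishes when $r^\star\in\mathcal F_m$. Under within-prompt sampling, $\|\Delta_f\|_{L^2}^2=2\mathcal W(f)$, and Theorem 2 applies to $\hat r-r^\star$, which has at most $2m$ units. Under cross-prompt sampling, $\|\Delta_f\|_{L^2}^2=2\operatorname{Var}f\ge2\mathcal P(f)$. □

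### A.4 Proof of Theorem 4

We first build a ridge profile whose mean depends on the prompt while its other low Hermite coefficients vanish.

**Lemma 8 (A flat profile).** *For $q\ge1$ and $N=3q+6$, there is a function $g(t)=\sum_{i\le N}\gamma_i[t-t_i]_+$ with $|t_i|\le1$ and $\sum_i|\gamma_i|\le1$ that vanishes outside $[-1,1]$ and has the following property. Its Gaussian average $\bar g(a)=\mathbb Eg(a+G)$ satisfies*
$$\bar g(0)=0,\qquad\bar g(\pm1)=\theta_q\ge(2q)^{-Cq},\qquad\bar g^{(l)}(a)=0\quad(1\le l\le q,\ a\in\{0,\pm1\}).$$

*Proof.* Let $b$ be the density of a sum of $N$ independent uniform variables on $[-1/N,1/N]$. It is $C^{N-2}$, is supported in $[-1,1]$, and has $\|b^{(j)}\|_1\le N^j$ for $j\le N-2$. Its transform
$$\hat b(a)=\int b(t)e^{at}dt=\Big(\frac{\sinh(a/N)}{a/N}\Big)^N$$
has modulus at least $1/2$ for complex $|a|\le2$.

Let $H=0$ near $0$, and $H(a)=e^{a^2/2}/\hat b(a)$ near $\pm1$. Let $Q$ be the real polynomial of degree at most $3q+2$ that agrees with $H$ to order $q$ at these three points. With $\Omega(a)=(a^3-a)^{q+1}$, Hermite's interpolation formula reads
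$$Q(a)=\frac1{2\pi i}\oint\frac{\Omega(\tau)-\Omega(a)}{(\tau-a)\,\Omega(\tau)}H(\tau)\,d\tau ,$$
where the contour consists of circles of radius $1/3$ about the three points. So the coefficients of $Q$ are at most $C^q$ in modulus.

Put $g_0=(Q(-\partial)b)/\varphi$. This function is $C^2$, is supported in $[-1,1]$, and has $\|g_0''\|_1\le(2q)^{Cq}$. Moreover
$$\mathbb Eg_0(a+G)=e^{-a^2/2}Q(a)\hat b(a),$$
which agrees to order $q$ with $0$ at $a=0$ and with $1$ at $a=\pm1$.

We have $g_0(t)=\int[t-\tau]_+g_0''(\tau)d\tau$. Consider the $3q+5$ continuous functions of $\tau$ given by $1$, $\tau$ and $\partial_a^l\mathbb E[a+G-\tau]_+$, for $0\le l\le q$ and $a\in\{0,\pm1\}$. By Carathéodory's theorem, some signed measure with at most $N$ atoms in $[-1,1]$ gives them the same integrals as $g_0''(\tau)d\tau$, with no larger total variation. The integrals of $1$ and $\tau$ are zero, so the resulting sum of ReLUs vanishes outside $[-1,1]$. Dividing it by $\|g_0''\|_1$ gives $g$. □

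This $g$ is 1-Lipschitz and vanishes at $\pm1$, so $|g|\le1$.

**Lemma 9 (Undetectable offsets).** *There is an absolute constant $c_0\in(0,1/8]$ with the following property. Let $q=16J+1$, $N=3q+6$, $d\ge d_J$ and $1\le k\le d^J$. If $\delta>0$ satisfies*
$$k\delta\le\tfrac12,\qquad n\delta^2\le c_0d,\qquad n(k\delta^2)^3\le c_0,$$
*then $\mathfrak R(Nk,n)\ge(k\delta\theta_q)^2/50$.*

*Proof.* Draw $U=(u_1,\dots,u_k)$ with entries independent and uniform on $\{\pm d^{-1/2}\}^d$. Let $E$ be the event that $|\langle u_i,u_j\rangle|\le\eta=d^{-1/4}$ for all $i\ne j$. Hoeffding's inequality gives $\mathbb P(E^c)\le k^2e^{-\sqrt d/2}$, which tends to zero. Let $\pi$ be the law of $U$ given $E$, and put
$$f_U(z)=\delta\sum_{j\le k}g(\langle u_j,z\rangle).$$

The number $a_j=\langle u_j,\mu_x\rangle$ is $0$ when $\mu_x=0$, and is $\pm1$ otherwise. Hence $f_U\in\mathcal F_{Nk}(2,1)$. Also, $\mathbb E_xf_U$ takes the values $0$ and $k\delta\theta_q$ with equal probability, so
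$$\mathcal P(f_U)\ge\rho^2,\qquad\rho=k\delta\theta_q/2. \tag{10}$$

In a given prompt, put $X_j=g(a_j+\langle u_j,\xi\rangle)-\bar g(a_j)$. Then $|X_j|\le2$ and $\mathbb E_xX_j^2\le1$. For $l\ge1$, the $l$-th Hermite coefficient of $X_j$ is $\bar g^{(l)}(a_j)/\sqrt{l!}$, so its expansion has no terms of degree below $q+1$.

*Step 1: a sixth moment.* Fix $U\in E$ and expand $\mathbb E_x(\sum_jX_j)^6$. There are $O(k^3)$ terms in which no index occurs exactly once, and each is at most $64$.

If $j$ occurs exactly once, project $u_j$ onto the span of the other directions in that term, of which there are at most five. The projection has length at most $\sqrt{5\eta^2/(1-4\eta)}\le3\eta$ for large $d$. Conditioning on those directions multiplies the norm of the degree-$l$ component of $X_j$ by the $l$-th power of this length. So the term is at most $32(3\eta)^{q+1}$ in modulus.

Since $k^3(3\eta)^{q+1}\to0$, we obtain $\mathbb E\Delta_{f_U}^6\le C(k\delta^2)^3$ for $d\ge d_J$, with $C$ absolute.

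*Step 2: linearising the link.* Let $P_U$ be the law of the $n$ comparisons under $f_U$, and $P_0$ their law under the zero reward. Let $\tilde P_U$ be the law in which each label has conditional mean $\Delta_{f_U}/2$. This is well defined because $|\Delta_{f_U}|\le2k\delta\le1$. As $|\tanh t-t|\le|t|^3/3$,
$$\mathrm{KL}(P_U\|\tilde P_U)\le Cn\,\mathbb E\Delta_{f_U}^6\le Cc_0 .$$
For small enough $c_0$, Pinsker's inequality gives $\mathrm{TV}(P_U,\tilde P_U)\le1/8$.

*Step 3: the second moment.* Put $\tilde P=\int\tilde P_U\,d\pi$, and let $U,V$ be independent with law $\pi$. By Eq. 4,
$$1+\chi^2(\tilde P\|P_0)=\mathbb E_{U,V}\Big(1+\tfrac14\mathbb E\Delta_{f_U}\Delta_{f_V}\Big)^n\le\mathbb E_{U,V}\exp\Big(\frac{n\delta^2}2\sum_{i,j}|\langle u_i,v_j\rangle|^{q+1}\Big).$$
We remove the conditioning on $V$ at the cost of a factor $1/\mathbb P(E)$. The $v_j$ are then independent.

Write $q+1=2p+2$ with $p=8J$. Fix $U\in E$, let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and put $\tau_i=\langle u_i,v\rangle$ and $\tau_*=\max_i|\tau_i|$. The Gram matrix of the tensors $u_i^{\otimes p}$ has norm at most $1+k\eta^p\le2$, so $\sum_i\tau_i^{2p}\le2$. Thus
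$$Z:=\frac{n\delta^2}2\sum_i\tau_i^{2p+2}\le\frac{d\tau_*^2}8,$$
and
$$e^Z-1\le Ze^Z\le dk\,\tau_*^{2p+2}e^{d\tau_*^2/8}\le dk\sum_i\tau_i^{2p+2}e^{d\tau_i^2/8}.$$
Each $\sqrt d\,\tau_i$ is sub-Gaussian with variance proxy one, so $\mathbb E_ve^Z\le1+C_pk^2d^{-p}$. Taking the product over $v_1,\dots,v_k$ gives
$$1+\chi^2(\tilde P\|P_0)\le\frac{\exp(C_pk^3d^{-p})}{\mathbb P(E)}\longrightarrow1\qquad(d\to\infty).$$
For $d\ge d_J$, Steps 2 and 3 give $\mathrm{TV}(\int P_U\,d\pi,P_0)\le1/4$.

*Step 4: testing.* Given any estimator $\hat r$, reject the zero reward when $\mathcal P(\hat r)\ge\rho^2/4$. By Eq. 10 and the triangle inequality, either kind of testing error implies $\mathcal P(\hat r-r^\star)\ge\rho^2/4$. The two error probabilities sum to at least $3/4$. The worst-case risk is therefore at least $\frac38\cdot\frac{\rho^2}4\ge(k\delta\theta_q)^2/50$. □

*Proof of Theorem 4.* Here $N=48J+9$. Apply Lemma 9 with $k=\lfloor m/N\rfloor$ and
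$$\delta^2=\min\Big\{\frac{c_0d}n,\ \frac{(c_0/n)^{1/3}}k,\ \frac1{4k^2}\Big\}.$$
This gives the stated bound. If $m\ge d$, then $mn^{-1/3}\ge(m^2d/n)^{1/3}\ge\min\{1,m^2d/n\}$. If $n\ge(md)^{3/2}$, then $mn^{-1/3}\ge m^2d/n$.

The matching upper bound is Theorem 3 when $n\ge m^2d$. For smaller $n$, the zero estimator has bounded risk. □

### A.5 Proof of Theorem 5

*Within prompts.* On $\mathcal D_d$ we can write $r^\star$ with $\|w_j\|=1$ and $\sum_j|c_j|\le1$. Each unit has $\mathcal W\le1$ by the Gaussian Poincaré inequality. Sample $m$ units independently with probabilities proportional to $|c_j|$, and give each the coefficient $\operatorname{sign}(c_j)\sum_i|c_i|/m$. The result lies in $\mathcal F_m(2,1)$ and has expected within-prompt error at most $1/m$. Eq. 9 with $m=\lceil\sqrt{n/d}\rceil$ now gives $\mathbb E\,\mathcal W(\hat r-r^\star)\le\Lambda_n\sqrt{d/n}$.

*Upper bound.* Apply Lemma 7(b) to $\hat r-r^\star$ in each prompt, and insert the result in Eq. 8. For $D\ge16$,
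$$\mathbb E\,\mathcal P(\hat r-r^\star)\le(C/D)^{2D}+C_D\,d^D\Lambda_n\sqrt{d/n}.$$
Some $D=O(\omega)$ makes the first term at most $\varepsilon/2$. With $n=d^{4D+4}$, the second term tends to zero as $d\to\infty$.

*Lower bound.* Use Lemma 9 with $k=d^J$ and $\delta=1/(2k)$. For large $d$, its conditions hold for every $n\le d^{2J}$. For those $n$,
$$\mathfrak R(\infty,n)\ge\theta_q^2/200\ge(2J)^{-CJ}.$$
This exceeds $\varepsilon$ for $J=\lceil c\omega\rceil$, when $c$ and $\varepsilon_0$ are small enough. □

### A.6 Proof of Proposition 6

*(a)* Let $m=2k$ and $z=(x_1,x_2,\xi)$, where the prompt $x$ is uniform on $\{\pm1\}^2$ and $\xi\sim N(0,I_k)$. Then $\mathcal G$ consists of the affine functions of $x$, and $\kappa_\phi=1$. Put $a=(R-1)x_1+x_2$, so that $|a|=R-1+x_1x_2\le R$. The head
$$f=\sum_{j\le k}\big([a+\xi_j]_++[a-\xi_j]_+\big)=ka+\sum_{j\le k}\max(|a|,|\xi_j|)$$
is $R$-switching. It satisfies
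$$0<\mathcal W(f)\le k\,\mathbb E[|G|-(R-2)]_+^2\le ke^{-(R-2)^2/2}.$$
The derivative of $t\mapsto\mathbb E\max(t,|G|)$ is $\mathbb P(|G|<t)$, which is at least $0.68$ for $t\ge1$. So the coefficient of $x_1x_2$ in $\mathbb E_xf$ is at least $0.68k$. Since $x_1x_2$ is orthogonal to $\mathcal G$, we get $\mathcal P(f)\ge0.46k^2$, and the claim follows.

*(b)* Six first-layer units compute $A_\pm=|a\pm\xi_1|-|\xi_1|$. Three second-layer units compute
$$[A_+-A_-]_++[A_-]_+-[-A_-]_+=\max(A_+,A_-)=|a| .$$
Every pre-activation changes sign at one of $\xi_1=0,\ \pm a,\ a/2$. The output $R-1+x_1x_2$ has $\mathcal W=0$ and $\mathcal P=1$.

*(c)* Fix a prompt and put $v=S_x^+\mu_x$, so that $z=S_x(v+\xi)$. A network without biases is positively homogeneous, so $\mathbb E_xf(\tau z)=\tau\,\mathbb E_xf$ for $\tau>0$. Differentiating the density of $N(\tau v,\tau^2I_d)$ at $\tau=1$ gives
$$\mathbb E_xf=\mathbb E_x\big[f\cdot(\|\xi\|^2-d+\langle v,\xi\rangle)\big].$$
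The second factor has mean zero and variance $2d+\|v\|^2$. Hence $(\mathbb E_xf)^2\le(2d+\|v\|^2)\operatorname{Var}_xf$, and Eq. 1 completes the proof. □
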